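\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\bj}{\bar{\jmath}}
\newcommand{\sq}[1]{\mathbf{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Corrected Rate Regions for the Discrete Memoryless Interference Channel with State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two rate regions of Zhang, Jiang, and Cui for the finite-alphabet memoryless interference channel whose i.i.d.\ state is known non-causally to both transmitters. As printed, both achievability theorems are false: the bound on each private rate is too large by $I(U_1;U_2|Q)$, the information shared by the two public auxiliary variables. We show by example that no positive fraction of this term can be kept in general. With the term removed, we give a short self-contained proof of achievability. It uses one property of the minimum of exponential random variables, the law of large numbers, and one union bound, and it needs no bin rates and no covering, packing, or matching lemma. The printed theorems are recovered in full when $I(U_1;U_2|Q)=0$.
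\end{abstract}

\section{Introduction}\label{sec_intro}
In an interference channel (IC), two senders share a medium and each addresses its own receiver. After the early work of Ahlswede~\cite{ahlswede} and Carleial~\cite{carleial}, Han and Kobayashi~\cite{hk} obtained an inner bound by splitting each message into a public and a private part and letting each receiver decode three parts jointly. Chong, Motani, Garg, and El Gamal~\cite{cmg} described the same bound through superposition coding, with four inequalities per receiver.

For a single sender who knows the channel state in advance, the capacity was found by Gel'fand and Pinsker~\cite{gp}. Zhang, Jiang, and Cui~\cite{zjc} combined their method with rate splitting for the discrete memoryless (DM) IC whose state is known to both senders. They stated one region for simultaneous encoding and one for superposition encoding. The second contains the first, and both reappear in~\cite{zjc2}. Each proof introduces four bin rates and lists fifteen decoding error events per receiver. The delicate point is that the transmitted codewords are selected by looking at the state, so they are independent neither of each other nor of the rest of the codebook.

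Several general methods handle such dependence. They include hybrid coding~\cite{mlk}, the unified typicality theorem of Lee and Chung~\cite{lc}, and the output statistics of random binning~\cite{osrb}. Closest to our work is the Poisson functional representation of Li and El Gamal~\cite{leg}, from which Li and Anantharam~\cite{la} derived a very short proof of the Gel'fand--Pinsker theorem through their Poisson matching lemma. To decode several codewords together in this framework, Liu and Li~\cite{ll} sort each codebook, bound the expected rank of the transmitted word by a generalized matching lemma, and pass a harmonically weighted posterior from one layer to the next.

In this paper, we first correct the statements of~\cite{zjc}, which cannot be proved as printed. Proposition~\ref{prop} gives a channel with sum capacity at most $1$ for which both theorems assert that the rate pair $(1,1)$ is achievable. The correction subtracts $I(U_1;U_2|Q)$ from the two bounds on the private rates and changes nothing else. We know of no earlier notice of this error.

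We then prove the corrected theorems for all finite alphabets and all the input distributions allowed in~\cite{zjc}. Our encoder is the one of~\cite{leg,la}, in the finite, layered form of~\cite{ll}: every possible word receives an exponential weight, and the sender minimizes the ratio of weight to probability. The simplification is at the decoder, which discards all words whose weight exceeds a fixed threshold and takes the most likely triple that remains. Given the transmission, the other words pass the threshold independently. A single product bound therefore covers every way of making an error, with no ranks, soft decoding, or decoding order. The two facts about exponential variables that we use are standard (see~\cite{maddison,yehudayoff}) and are proved below. Thresholding shared random variables to obtain a candidate list also appears in the sampling protocol of Braverman and Rao~\cite{br}. We claim the short argument and the counterexample, and do not claim that the corrected regions are beyond the reach of the general methods above.

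Section~\ref{sec_model} fixes the model. Section~\ref{sec_regions} proves the two corrected theorems and then gives the counterexample. Section~\ref{sec_concl} concludes.

\section{Channel Model}\label{sec_model}
\subsection{Notations}
All alphabets are finite and logarithms are to base $2$. Bold letters denote sequences of length $n$, and a probability mass function (pmf) evaluated at sequences means the corresponding product, as in $p(\sq u|\sq s)=\prod_i p(u_i|s_i)$. We write $[x]^+=\max\{x,0\}$, and $\bj=3-j$ for the user other than $j\in\{1,2\}$.

\subsection{Discrete Memoryless Case}
The channel is memoryless with an arbitrary transition law $p(y_1,y_2|x_1,x_2,s)$. The state sequence $\sq S$ is i.i.d.\ with pmf $p(s)$. The two messages are uniform on sets of sizes $M_1$ and $M_2$, and are independent of each other and of $\sq S$. Encoder $j$ maps its message and $\sq S$ to $\sq X_j$. Decoder $j$ estimates that message from $\sq Y_j$ alone. The probability that at least one estimate is wrong is denoted by $P_e^{(n)}$.

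\begin{Definition}\label{def}
A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$, there are codes with $P_e^{(n)}\to0$ and $\liminf_n\frac1n\log M_j\ge R_j-\epsilon$ for $j=1,2$.
\end{Definition}

This is the usual convention under which the set of achievable pairs is closed. The non-strict inequalities of~\cite{zjc} use it implicitly. Our counterexample does not depend on it.

\section{Achievable Rate Regions for the DM Interference Channel with State Information}\label{sec_regions}
Message $j$ is split into a public part of rate $R_{j0}$ and a private part of rate $R_{jj}$. We call the indices $10,11,20,22$ \emph{layers}. Fix a pmf
\begin{equation}\label{eq_law}
p(s)\,p(q)\prod_{j=1}^2p(u_j|s,q)\,p(v_j|u_j,s,q)
\end{equation}
and functions $X_j=F_j(U_j,V_j,S)$, and let $(Y_1,Y_2)$ be the resulting channel outputs. Put
\[
W_{j0}=U_j,\qquad W_{jj}=V_j,\qquad \mu=I(U_1;U_2|Q).
\]
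For a set $A$ of layers, write $W_A=(W_k)_{k\in A}$. Receiver $j$ uses the layers $D_j=\{j0,jj,\bj0\}$.

\subsection{Superposition Encoding}
The right-hand sides in \cite[Theorem 2]{zjc} are
\begin{align*}
a_j&=I(U_j,V_j;U_{\bj}|Q)+I(V_j;Y_j|U_j,U_{\bj},Q)-I(V_j;S|U_j,Q),\\
b_j&=I(U_j,V_j;U_{\bj}|Q)+I(U_j,V_j;Y_j|U_{\bj},Q)-I(U_j,V_j;S|Q),\\
c_j&=I(U_j,V_j;U_{\bj}|Q)+I(V_j,U_{\bj};Y_j|U_j,Q)-I(V_j;S|U_j,Q)-I(U_{\bj};S|Q),\\
d_j&=I(U_j,V_j;U_{\bj}|Q)+I(U_j,V_j,U_{\bj};Y_j|Q)-I(U_j,V_j;S|Q)-I(U_{\bj};S|Q).
\end{align*}
That theorem is the statement below with $a_j$ in place of $[a_j-\mu]^+$. Its scheme takes $X_j=V_j$.

\begin{Theorem}\label{thm_sup}
Fix a pmf \eqref{eq_law} and functions $F_1,F_2$. Suppose that the non-negative rates $R_{10},R_{11},R_{20},R_{22}$ satisfy, for $j=1,2$,
\begin{align}
R_{jj}&\le[a_j-\mu]^+,\label{eq_a}\\
R_{j0}+R_{jj}&\le b_j,\label{eq_b}\\
R_{jj}+R_{\bj0}&\le c_j,\label{eq_c}\\
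R_{j0}+R_{jj}+R_{\bj0}&\le d_j.\label{eq_d}
\end{align}
Then $(R_{10}+R_{11},R_{20}+R_{22})$ is achievable.
\end{Theorem}

\begin{proof}
Let $h_{j0}=H(U_j|S,Q)$ and $h_{jj}=H(V_j|U_j,S,Q)$. Expanding the mutual informations into entropies gives
\begin{equation}\label{eq_entropy}
\begin{aligned}
a_j-\mu&=h_{jj}-H(V_j|U_j,U_{\bj},Y_j,Q),\\
b_j&=h_{j0}+h_{jj}-H(U_j,V_j|U_{\bj},Y_j,Q),\\
c_j&=h_{jj}+h_{\bj0}-H(V_j,U_{\bj}|U_j,Y_j,Q),\\
d_j&=h_{j0}+h_{jj}+h_{\bj0}-H(U_j,V_j,U_{\bj}|Y_j,Q).
\end{aligned}
\end{equation}
We make an i.i.d.\ sequence $\sq Q$ part of the random code, so that all terminals know it. We may then write $S$ for $(S,Q)$ and $Y_j$ for $(Y_j,Q)$. By \eqref{eq_entropy}, the hypotheses for $j=1$ become
\begin{equation}\label{eq_key}
\sum_{k\in A}(R_k-h_k)+H(W_A|W_{D_1\setminus A},Y_1)\le0
\qquad\text{whenever } 11\in A\subseteq D_1,
\end{equation}
except that the case $A=\{11\}$ may fail if $R_{11}=0$.

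\emph{Codebook generation:} Fix $\delta>0$. Layer $k$ has $M_k$ messages and a threshold $\theta_k$, where
\[
M_k=\max\{1,\lfloor2^{n(R_k-5\delta)}\rfloor\},\qquad \theta_k=2^{-n(h_k-\delta)}.
\]
A \emph{label} of layer $j0$ is a pair $\ell_{j0}=(m_{j0},\sq u_j)$, and a label of layer $jj$ is a triple $\ell_{jj}=(\ell_{j0},m_{jj},\sq v_j)$. Here the messages and sequences range over all possible values, and labels of different layers are regarded as distinct. Give every label $\ell$ an independent exponential \emph{weight} $Z(\ell)$ of mean $1$. A label of layer $k$ is \emph{light} if $Z(\ell)\le\theta_k$.

\emph{Encoding:} Given $(m_{j0},m_{jj})$ and $\sq S$, encoder $j$ computes in turn
\begin{align*}
\sq U_j&=\argmin_{\sq u_j}\frac{Z(m_{j0},\sq u_j)}{p(\sq u_j|\sq S)},&L_{j0}&=(m_{j0},\sq U_j),\\
\sq V_j&=\argmin_{\sq v_j}\frac{Z(L_{j0},m_{jj},\sq v_j)}{p(\sq v_j|\sq U_j,\sq S)},&L_{jj}&=(L_{j0},m_{jj},\sq V_j),
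\end{align*}
where a ratio with denominator $0$ is $+\infty$. It transmits $F_j(\sq U_j,\sq V_j,\sq S)$, applied symbol by symbol. We call the four labels $L_k$ the \emph{sent} labels.

\emph{Decoding:} A \emph{candidate} for decoder $1$ is a triple $(\ell_{10},\ell_{11},\ell_{20})$ in which $\ell_{11}$ begins with $\ell_{10}$. It is thus specified by three messages and three sequences. Among the candidates whose three labels are light, the decoder takes one that maximizes $p(\sq u_1,\sq v_1,\sq u_2|\sq Y_1)$ and outputs its $(m_{10},m_{11})$. If there is none, it declares an error. Decoder $2$ is symmetric.

\emph{Analysis of probability of error:} Fix the messages. None of the estimates below depends on their values.

\emph{1) The sent labels are light.} Let $P$ be a pmf on a finite set, and let the $Z_w$ be independent exponentials of mean $1$. The ratios $Z_w/P(w)$ are independent exponentials of rates $P(w)$, so
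\[
\Pr\{\text{the minimum ratio is attained at $w$ and exceeds }t\}
=\int_t^\infty P(w)e^{-P(w)z}\,e^{-(1-P(w))z}\,dz=P(w)e^{-t}.
\]
Thus the minimizer has pmf $P$, and the minimum is exponential of mean $1$. Each of the four minimizations in the encoders uses the weights of its own layer. Hence $(\sq S,\sq U_1,\sq V_1,\sq U_2,\sq V_2,\sq Y_1,\sq Y_2)$ is exactly i.i.d.\ with the chosen law, and
\[
Z(L_{j0})=T_{j0}\,p(\sq U_j|\sq S),\qquad Z(L_{jj})=T_{jj}\,p(\sq V_j|\sq U_j,\sq S),
\]
where each minimum $T_k$ is exponential of mean $1$. By the law of large numbers, $-\frac1n\log Z(L_k)\to h_k$ in probability. So all sent labels are light with probability tending to $1$.

\emph{2) The other labels are rarely light.} Condition on the \emph{transmission}, meaning the state, the sent labels, their weights, and the channel outputs. Once the state and the weights of four given labels are fixed, these labels are the sent ones exactly when each other weight $Z(\ell)$ exceeds a fixed number $t_\ell\ge0$. Here $t_\ell$ is $T_k$ times the denominator of $\ell$ if $\ell$ competed in layer $k$, and is $0$ otherwise. Given the state and the sent labels, the outputs are independent of all weights. The other weights therefore remain independent, and by memorylessness each $Z(\ell)-t_\ell$ is exponential of mean $1$. Consequently, the unsent labels are light independently, those of layer $k$ with probability at most $1-e^{-\theta_k}\le\theta_k$.

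\emph{3) The union bound.} Suppose that the sent labels are light and decoder $1$ errs. Then some candidate with three light labels and a wrong pair $(m_{10},m_{11})$ is at least as likely as the sent triple. Let $A\subseteq D_1$ be the set of layers in which its label differs from the sent one. Since $\ell_{11}$ contains both messages, $11\in A$. Since a message is wrong, $M_k>1$ for some $k\in A$. Only sets $A$ with these two properties need be considered. For them \eqref{eq_key} holds, because $M_{11}>1$ forces $R_{11}>0$. Also
\begin{equation}\label{eq_M}
\prod_{k\in A}M_k\le2^{n(\sum_{k\in A}R_k-5\delta)},
\end{equation}
because $M_k\le2^{nR_k}$ always, and $M_k\le2^{n(R_k-5\delta)}$ when $M_k>1$.

Fix such an $A$. Outside $A$ the candidate has the sent messages and sequences, so its sequences $\sq w_A$ satisfy
\[
p(\sq w_A|\sq W_{D_1\setminus A},\sq Y_1)\ge\pi_A,
\qquad\text{where }\pi_A=p(\sq W_A|\sq W_{D_1\setminus A},\sq Y_1).
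\]
A pmf has at most $1/\pi_A$ points of mass at least $\pi_A$. There are therefore at most $\pi_A^{-1}\prod_{k\in A}M_k$ such candidates, and each contains one unsent label from every layer in $A$. By 2), given the transmission, the probability that one of these candidates has all its labels light is at most
\begin{equation}\label{eq_union}
\frac1{\pi_A}\prod_{k\in A}M_k\theta_k .
\end{equation}
By the law of large numbers, with probability tending to $1$ the transmission satisfies
\[
1/\pi_A\le2^{n(H(W_A|W_{D_1\setminus A},Y_1)+\delta)}.
\]
In that case \eqref{eq_key}, \eqref{eq_M}, and $|A|\le3$ bound \eqref{eq_union} by $2^{n(\delta-5\delta+3\delta)}=2^{-n\delta}$.

There are at most four sets $A$, so the error probability of decoder $1$, averaged over the code, tends to $0$. The same holds for decoder $2$. For each $n$, fix weights and a sequence $\sq Q$ for which $P_e^{(n)}$ is at most its average. Since $\frac1n\log M_k\to[R_k-5\delta]^+$ and $\delta$ is arbitrary, the theorem follows.
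\end{proof}

\subsection{Simultaneous Encoding}
Suppose now that $p(v_j|u_j,s,q)=p(v_j|s,q)$. For $A\subseteq D_j$, define
\[
g_j(A)=\mu+I(U_1,U_2;V_j|Q)+I(W_A;Y_j|W_{D_j\setminus A},Q)-\sum_{k\in A}I(W_k;S|Q).
\]
The twelve inequalities of \cite[Theorem 1]{zjc} are $\sum_{k\in A}R_k\le g_j(A)$, for $j=1,2$ and the six sets $A\subseteq D_j$ that meet $\{j0,jj\}$. The same correction applies, and the sets that do not contain $jj$ can be dropped.

\begin{Theorem}\label{thm_sim}
Fix a pmf \eqref{eq_law} with $p(v_j|u_j,s,q)=p(v_j|s,q)$, and functions $F_1,F_2$. Suppose that the non-negative rates satisfy, for $j=1,2$,
\[
R_{jj}\le[g_j(\{jj\})-\mu]^+,\qquad
\sum_{k\in A}R_k\le g_j(A)\quad\text{whenever }\{jj\}\subsetneq A\subseteq D_j .
\]
Then $(R_{10}+R_{11},R_{20}+R_{22})$ is achievable.
\end{Theorem}

\begin{proof}
The chain rule and the independence of $U_j$ and $V_j$ given $(S,Q)$ yield
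\begin{align*}
\mu+I(U_1,U_2;V_j|Q)&=I(U_j,V_j;U_{\bj}|Q)+I(U_j;V_j|Q),\\
I(V_j;S|Q)&=I(V_j;S|U_j,Q)+I(U_j;V_j|Q).
\end{align*}
When $jj\in A$, the two copies of $I(U_j;V_j|Q)$ cancel in $g_j(A)$. The four resulting values are $a_j,b_j,c_j,d_j$, and Theorem~\ref{thm_sup} applies.
\end{proof}

\subsection{Necessity of the Correction}
The next result shows that no positive fraction of $\mu$ can be restored in general, even in only one of the two private bounds.

\begin{Proposition}\label{prop}
There is a channel on which every achievable pair satisfies $R_1+R_2\le1$ and which has the following property. For each of Theorems 1 and 2 of~\cite{zjc}, there is an admissible input distribution with $\mu=1$ and $a_1=a_2=1$ such that
\[
(R_{10},R_{11},R_{20},R_{22})=(0,\lambda,1,0)
\]
satisfies all the inequalities of that theorem for every $\lambda\in(0,1]$. In particular, both theorems are false as printed.
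\end{Proposition}

\begin{proof}
Let $S$ be a uniform bit, let $X_1$ be one bit, and let $X_2=(X_2',X_2'')$ be two bits. The outputs are
\[
Y_1=(S,X_1,X_2),\qquad Y_2=(S,X_1\oplus X_2').
\]
Take any code and fix the state sequence. For a message pair that both receivers decode correctly, $\sq y_2$ determines $m_2$. It then determines $\sq x_2$, $\sq x_1$, $\sq y_1$, and $m_1$ in turn. Since $\sq y_2$ has only $2^n$ possible values, at most $2^n$ pairs are decoded correctly. Hence $P_e^{(n)}\ge1-2^n/(M_1M_2)$, and every achievable pair has $R_1+R_2\le1$.

Now let $Q$ be constant, let $S,X_1,X_2',X_2''$ be independent uniform bits, and put $U_j=(S,X_j)$. For superposition encoding take $V_j=X_j$. For simultaneous encoding take $V_j$ constant, with $F_j$ reading $X_j$ from $U_j$. In both cases
\[
\mu=1,\qquad h_{10}=1,\qquad h_{20}=2,\qquad h_{11}=h_{22}=0.
\]
The output $Y_1$ determines all the variables, while
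\[
H(U_2|U_1,Y_2)=1,\qquad H(U_1|U_2,Y_2)=0,\qquad H(U_1,U_2|Y_2)=2.
\]
So \eqref{eq_entropy} gives
\[
(a_1,b_1,c_1,d_1)=(1,1,2,3),\qquad(a_2,b_2,c_2,d_2)=(1,1,1,1).
\]
For the stated tuple, the corresponding rate sums are $(\lambda,\lambda,1+\lambda,1+\lambda)$ at receiver $1$ and $(0,1,0,1)$ at receiver $2$. All eight inequalities hold. The remaining inequalities for simultaneous encoding also hold, since a constant $V_j$ gives $g_j(\{j0\})=b_j$ and $g_j(\{j0,\bj0\})=d_j$. Yet the resulting pair $(\lambda,1)$ has sum greater than $1$.
\end{proof}

\begin{Remark}
The failure is not caused by boundary points or by the outputs revealing $S$ exactly. The tuple $(0,\frac34,\frac34,0)$ satisfies every printed inequality strictly. By continuity it still does so after a little independent noise is applied to the outputs, and such noise cannot enlarge the capacity region.
\end{Remark}

\begin{Remark}
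The error enters~\cite{zjc} in the estimates of $P(\xi_{31})$ and $P(\xi_{31}')$. There the two \emph{transmitted} public codewords are given the product law $p(u_1^n|q^n)p(u_2^n|q^n)$, although both were chosen to match the same state sequence. This produces a spurious factor $2^{-n\mu}$.
\end{Remark}

\begin{Remark}
If a tuple lies in either printed region, then Theorems~\ref{thm_sup} and~\ref{thm_sim} show that
\[
\bigl(R_{10}+[R_{11}-\mu]^+,\;R_{20}+[R_{22}-\mu]^+\bigr)
\]
is achievable. In particular, both printed theorems hold in full whenever $\mu=0$. Proposition~\ref{prop} with $\lambda=1$ shows that the whole loss $\mu$ can be necessary.
\end{Remark}

\section{Conclusion}\label{sec_concl}
The two regions of~\cite{zjc} are achievable once $I(U_1;U_2|Q)$ is removed from the bounds on the private rates, and they are not achievable in general otherwise. With exponential weights at the encoders and a fixed threshold at the decoders, the proof reduces to the law of large numbers and the single estimate~\eqref{eq_union}.

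\begin{thebibliography}{99}
\bibitem{ahlswede} R. Ahlswede, ``The capacity region of a channel with two senders and two receivers,'' \emph{Ann. Probab.}, vol. 2, no. 5, 1974.
\bibitem{carleial} A. B. Carleial, ``Interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 1, 1978.
\bibitem{hk} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 1, 1981.
\bibitem{cmg} H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, ``On the Han--Kobayashi region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 7, 2008.
\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, no. 1, 1980.
\bibitem{zjc} L. Zhang, J. Jiang, and S. Cui, ``Achievable rate regions for discrete memoryless interference channel with state information,'' arXiv:1006.2769, 2010.
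\bibitem{zjc2} L. Zhang, J. Jiang, and S. Cui, ``Interference channel with state information,'' arXiv:1104.3661, 2011.
\bibitem{mlk} P. Minero, S. H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 4, 2015.
\bibitem{lc} S.-H. Lee and S.-Y. Chung, ``A unified approach for network information theory,'' arXiv:1401.6023, 2014.
\bibitem{osrb} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 11, 2014.
\bibitem{leg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.
\bibitem{ll} Y. Liu and C. T. Li, ``One-shot coding over general noisy networks,'' arXiv:2402.06021, 2024.
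\bibitem{maddison} C. J. Maddison, ``A Poisson process model for Monte Carlo,'' in \emph{Perturbations, Optimization, and Statistics}. MIT Press, 2016.
\bibitem{yehudayoff} A. Yehudayoff, ``A note on shifting distributions via Poisson races,'' arXiv:2608.26996, 2026.
\bibitem{br} M. Braverman and A. Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, 2014.
\end{thebibliography}
\end{document}
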